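# Dyson's Brownian Motion and Exact Transition Statistics for a tanh Ramp in the Unitary Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arbitrary $N\times N$ Hamiltonian $H_0$ is perturbed by one matrix $V$ from the Gaussian unitary ensemble (GUE), switched on as $xV/(1+e^{-t/T})$. For all $N$, $x$ and $T$ we prove that the final levels and the transition amplitudes, up to one phase per level, are jointly distributed as a Markov diffusion at time $x^2$. The levels follow Dyson's Brownian motion. For nondegenerate $H_0$, fermion occupation numbers follow an exclusion process with golden-rule rates, which is a spin Sutherland model in imaginary time. We give the joint law in closed form for every unitarily invariant perturbation with a density. Finally, let $H_0$ also be a GUE matrix and $T$ be at least the inverse level spacing. As $N\to\infty$ and then $x^2/T\to\infty$, the Fermi edge of a single sample spreads diffusively with the Kubo coefficient, for all but a vanishing fraction of fillings.

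---

The work of Simons, Altshuler and Lee [1] connected the motion of the levels of $H_0+xV$ with the Sutherland model. Narayan and Shastry [2] explained the connection: for Gaussian $V$ and any $H_0$, the levels at strength $x$ are distributed as Dyson's Brownian motion [3] at a time proportional to $x^2$. They also showed where the correspondence stops. Because $V$ is quenched, correlations among three or more values of $x$ are not Brownian. This appears to exclude the experiment in which the perturbation is turned on in real time, since the wave function then depends coherently on every intermediate Hamiltonian.

That problem has mostly been approached through approximations. Wilkinson [4] treated slow driving as a sequence of independent Landau–Zener transitions. In the unitary class he found the energy diffusion coefficient that the Kubo formula gives for fast driving. Skvortsov conjectured that the agreement holds at all speeds of a linear ramp, and Ivanov and Skvortsov checked this to four loops [5]. Grabarits et al. [6] found numerically that a classical exclusion process describes the driven Fermi gas at long times. Exact solutions are known for two levels [7] and for specially structured matrices [8]. For a sudden quench the amplitudes are overlaps of eigenvectors, and a Brownian description is known [9].

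In this paper we show that, for a tanh ramp of any amplitude and duration in the unitary class, the correspondence of Ref. [2] extends to the outcome of the full quantum evolution. The idea is to split $V$ into independent pieces and separate the times at which they are switched on. Schlesinger's isomonodromic flow [10] does this while preserving both the outcome and the distribution of the pieces. It therefore converts quenched disorder into independent noise. We use the result to solve non-Gaussian invariant ensembles, and to prove diffusion and self-averaging in the thermodynamic limit of the Gaussian case.

Let $\mathcal H$ be the space of Hermitian $N\times N$ matrices with inner product ${\rm Tr}\,XY$. A GUE matrix $V$ has density proportional to $e^{-{\rm Tr}V^2/2}$. Set $\hbar=1$, $a=2\pi T$, and
$$f(t)=\frac1{1+e^{-t/T}}=\frac12\Big(1+\tanh\frac t{2T}\Big).$$
For $H_0,X\in\mathcal H$, let $\Psi$ be the unitary solution of
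$$i\dot\Psi=H(t)\Psi,\qquad H(t)=H_0+f(t)X,\qquad \lim_{t\to-\infty}e^{itH_0}\Psi(t)=1. \tag{1}$$
With $H_1=H_0+X$, the scattering matrix is $S=\lim_{t\to\infty}e^{itH_1}\Psi(t)$. We study the final Hamiltonian in the Heisenberg picture,
$$K(H_0,X)=S^*H_1S=\lim_{t\to\infty}\Psi^*H\Psi=H_0+\int\dot f\,\Psi^*X\Psi\,dt. \tag{2}$$
Its eigenvalues $\lambda_1\le\dots\le\lambda_N$ are the final levels. If $u_m$ are its eigenvectors and $e_n$ those of $H_0$, the amplitude for the transition $n\to m$ is $\langle u_m,e_n\rangle$, up to a phase depending on $m$. The map $K$ is continuous, and it is equivariant under simultaneous unitary conjugation of $H_0$ and $X$.

Define
$$g(\omega)=\int\dot f(t)e^{i\omega t}dt=\frac{\pi T\omega}{\sinh\pi T\omega},\qquad c_{ij}=\frac{\pi^2T^2}{\sinh^2\pi T(\lambda_i-\lambda_j)} . \tag{3}$$
Sums containing $c_{ij}$ always omit $i=j$. To lowest order in $x$, the mean transition probability is the golden-rule value $x^2c_{ij}$.

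Let $g_KX=\int\dot f\,e^{itK}Xe^{-itK}dt$. In the eigenbasis of $K$, this operator multiplies $X_{ij}$ by $g(\lambda_i-\lambda_j)$. Dyson's Brownian motion has the generator
$$\mathcal L_0=\frac12\sum_i\partial_i^2+\sum_{i\ne j}\frac1{\lambda_i-\lambda_j}\partial_i .$$

**Theorem 1.** *Let $N$, $T>0$, $x$ and $H_0$ be arbitrary, and let $V$ be a GUE matrix.*

*(a) $K(H_0,xV)$ has the law at time $s=x^2$ of the diffusion on $\mathcal H$ that starts at $H_0$ and has generator*
$$\mathcal L=\tfrac12\,{\rm div}\,\big(g_K^2\,\nabla\big). \tag{4}$$

*(b) Suppose $H_0$ is nondegenerate. Fill any set of its levels with noninteracting spinless fermions, and after the ramp measure the occupations $\eta_m\in\{0,1\}$ of the final levels. Then $(\lambda,\eta)$ has the law at time $x^2$ of the Markov process that starts from the initial levels and occupations and has generator*
$$\mathcal L_0+\sum_{i<j}c_{ij}\,(P_{ij}-1), \tag{5}$$
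*where $P_{ij}$ exchanges $\eta_i$ and $\eta_j$.*

*(c) The same holds for $H(t)=H_0+\sum_l f(t-t_l)\,x_lV_l$, with finitely many independent GUE matrices $V_l$, arbitrary real $t_l$, and $x^2=\sum x_l^2$.*

The main step is the following statement about several ramps. For these, $K$ is again defined as $\lim\Psi^*H\Psi$.

**Lemma.** *Let $X_1,\dots,X_r$ be independent, each with a unitarily invariant density. For $H(t)=H_0+\sum_lf(t-t_l)X_l$, the law of $K$ does not depend on $t_1,\dots,t_r$. Moreover,*
$$K(H_0,X_1+X_2)\overset{\rm law}{=}K\big(K(H_0,X_1),X_2\big). \tag{6}$$

*Proof.* Write $f_l=f(t-t_l)$ and $z_l=e^{t_l/T}$. The shape of the ramp enters through the identity
$$f_1f_l=\frac{z_1f_1-z_lf_l}{z_1-z_l}. \tag{7}$$
Vary $t_1$ in an interval containing no other $t_l$, and denote $d/dt_1$ by a prime. Let the matrices move according to Schlesinger's equations,
$$X_1'=-i\Big[H_0+\sum_{l>1}\frac{z_1X_l}{z_1-z_l},\,X_1\Big],\qquad X_l'=-i\Big[\frac{z_lX_1}{z_1-z_l},\,X_l\Big]\quad(l>1). \tag{8}$$
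Each $X_l$ moves by a commutator with a Hermitian matrix that does not involve $X_l$. Hence the spectra are conserved, the flow exists throughout the interval, and its divergence vanishes. The joint density depends only on the spectra, so the flow preserves the joint law of the $X_l$.

By Eq. (7), $\sum_lf_lX_l'=-if_1[H,X_1]$. Thus
$$H'=-\dot f_1X_1-if_1[H,X_1].$$
Substitution shows that $\Xi=\Psi'-if_1X_1\Psi$ solves $i\dot\Xi=H\Xi$. Duhamel's formula gives $\|\Psi'(t)\|\le\int_{-\infty}^t\|H'\|$, so $\Xi\to0$ as $t\to-\infty$. Therefore $\Xi=0$, and
$$(\Psi^*H\Psi)'=-\dot f_1\,\Psi^*X_1\Psi .$$
The right side tends to zero as $t\to\infty$, locally uniformly in $t_1$. So $K$ is constant along the flow, and its law is constant on the interval. Continuity in $t_1$ carries this across the points $t_1=t_l$. The same argument applies to each $t_l$.

For Eq. (6), take $r=2$, $t_1=0$ and $t_2=\theta$. At $\theta=0$ we have the left side. Now fix the matrices and let $\theta\to\infty$. Let $S$ and $H_1$ belong to the single ramp $(H_0,X_1)$, and let $\Psi_2$ solve Eq. (1) for $(H_1,X_2)$.

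Dropping the second ramp for $t<\theta/2$, and replacing the first by its final value for $t>\theta/2$, changes $H$ by $o(1)$ in $L^1(dt)$. Hence, uniformly for $t\ge\theta/2$,
$$\Psi(t)=\Psi_2(t-\theta)\,U+o(1),\qquad U=e^{-i\theta H_1}S .$$
By equivariance,
$$K=U^*K(H_1,X_2)U+o(1)=K\big(K(H_0,X_1),U^*X_2U\big)+o(1).$$
Since $U$ does not depend on $X_2$, the pair $(X_1,U^*X_2U)$ has the law of $(X_1,X_2)$. This proves Eq. (6). ∎

*Proof of Theorem 1.* By Eq. (6), the operators $\Pi_sF(H)=\mathbb E\,F(K(H,\sqrt s\,V))$ form a semigroup. We find its generator by expanding Eq. (2). With $X_t=e^{itH}Xe^{-itH}$,
$$K(H,X)=H+g_HX+i\iint_{t'<t}\dot f(t)f(t')\,[X_{t'},X_t]\,dt'dt+O(\|X\|^3). \tag{9}$$
The error is uniform in $H$ and $X$, by unitarity and because $\int\dot f(t)\,(\int_{-\infty}^tf)^2dt<\infty$.

Let $b(H)$ be the mean of the quadratic term at $X=V$. The weights in the integrals have all moments, so $g_H$ and $b(H)$ are bounded together with all their derivatives. Let $\tilde\Pi_s$ be the semigroup of
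$$dK=g_K\,dW+b(K)\,ds,$$
where $W$ is standard Brownian motion on $\mathcal H$.

For smooth $F$ with bounded derivatives, Taylor's formula gives $\|\Pi_\delta F-\tilde\Pi_\delta F\|_\infty\le C\delta^{3/2}$. The functions $\tilde\Pi_{s'}F$, $s'\le s$, have uniformly bounded derivatives. Telescoping over $n$ steps gives
$$\|\Pi_sF-\tilde\Pi_sF\|_\infty\le Cn(s/n)^{3/2}.$$
Letting $n\to\infty$ shows that $\Pi_s=\tilde\Pi_s$.

The generator has the same second-order part as Eq. (4), so the two differ by a continuous equivariant vector field. On a function $F$ of the eigenvalues, both act as half the flat Laplacian. For the generator this holds because $K(H,X)$ and $H+X$ have the same spectrum. For Eq. (4) it holds because $\nabla F$ commutes with $K$.

At a nondegenerate diagonal matrix, an equivariant vector field is diagonal. Since this field annihilates every eigenvalue, it vanishes. This proves (a).

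For (b), write $K=u\lambda u^*$ with $u$ unitary. Lebesgue measure is proportional to $\Delta(\lambda)^2d\lambda\,du$, where $\Delta$ is the Vandermonde determinant. Equation (4) becomes
$$\mathcal L=\mathcal L_0+\frac12\sum_{i<j}c_{ij}\,(\mathcal X_{ij}^2+\mathcal Y_{ij}^2). \tag{10}$$
Here $\mathcal X_{ij}$ and $\mathcal Y_{ij}$ differentiate along $u\mapsto ue^{i\theta\sigma/\sqrt2}$, with $\sigma$ the Pauli matrices $\sigma_x$ and $\sigma_y$ in the $(i,j)$ plane. Thus $\lambda(s)$ is Dyson's Brownian motion, which has no collisions. Given its path, $u$ diffuses with the second term of Eq. (10) as generator.

If the set $I_0$ is initially occupied, the probability of finding the set $I$ occupied is
$$p_I=\big|\det\big(\langle u_m,e_n\rangle\big)_{m\in I,\,n\in I_0}\big|^2 .$$
A rotation in the $(i,j)$ plane leaves $p_I$ unchanged if $I$ contains both indices or neither. Otherwise it rotates the two Slater determinants belonging to $I$ and to the exchanged set $I^{ij}$ into each other.

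Since $[\sigma,[\sigma,\sigma_z]]=4\sigma_z$ for $\sigma=\sigma_x,\sigma_y$, in all cases
$$\tfrac12(\mathcal X_{ij}^2+\mathcal Y_{ij}^2)\,p_I=p_{I^{ij}}-p_I .$$
Hence $\mathbb E[p_I\,|\,\lambda(\cdot)]$ solves the master equation of the exclusion process with rates $c_{ij}$. This proves (b). Part (c) follows from the Lemma by moving every $t_l$ to zero. ∎

Divide the joint density of $(\lambda,\eta)$ by $\Delta(\lambda)$ and put $x^2=2\tau$, as in Ref. [2]. The forward equation of Eq. (5) then becomes the Schrödinger equation in imaginary time $\tau$ for
$$H_S=-\sum_i\partial_i^2+2\sum_{i<j}\frac{\pi^2T^2\,(1-P_{ij})}{\sinh^2\pi T(\lambda_i-\lambda_j)} .$$
This is the hyperbolic exchange model of Sutherland and Shastry [11] at unit coupling. The spin is the occupation number, and the range of the interaction is set by the inverse ramp time. The fully polarized sector is the $\beta=2$ model of Ref. [2] without its confining well.

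The Markov time $s$ is not the physical time. The theorem concerns only the state after the ramp, so it is consistent with the multiple-time inequivalence found in Ref. [2].

We next remove the Gaussian assumption. Define
$$\Theta(K)=\prod_{i<j}\frac{\sinh\pi T(\lambda_i-\lambda_j)}{\pi T(\lambda_i-\lambda_j)},\qquad Z=\frac1a\log\big(e^{-aH_0/2}e^{aK}e^{-aH_0/2}\big).$$

**Theorem 2.** *Let $X$ have a unitarily invariant density $w$ on $\mathcal H$. For every $H_0$ and $T>0$, the matrix $K(H_0,X)$ has density*
$$w(Z)\,\frac{\Theta(H_0)\,\Theta(K)}{\Theta(Z)} . \tag{11}$$

*Proof.* The product $\Delta\Theta$ is proportional to $\det(e^{a\nu_j\lambda_i})$, where $\nu_j=j-(N+1)/2$. Also $\mathcal L_0F=\frac12\Delta^{-1}\sum_i\partial_i^2(\Delta F)$. Hence
$$\mathcal L\Theta=\mathcal L_0\Theta=\kappa\Theta,\qquad \kappa=\tfrac12a^2\textstyle\sum_j\nu_j^2 . \tag{12}$$

On positive matrices $P=e^{aK}$, consider the metric $a^{-2}{\rm Tr}(P^{-1}dP)^2$, which is invariant under $P\mapsto APA^*$. In the eigenbasis of $K$ it equals $\sum|dK_{ij}|^2/g(\lambda_i-\lambda_j)^2$. Its volume element is therefore $\Theta^2dK$, and its Laplacian is $\Lambda=\Theta^{-2}{\rm div}(\Theta^2g_K^2\nabla)$.

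By Eq. (12), $\mathcal L(\Theta F)=\Theta(\frac12\Lambda+\kappa)F$. Our diffusion does not explode, so it is the Doob transform by $1/\Theta$ of Brownian motion in this metric. Its transition density is
$$p_s(H_0,K)=e^{\kappa s}\,\Theta(H_0)\Theta(K)\,q_s(H_0,K),$$
where $q_s$ is the heat kernel of $\frac12\Lambda$. The isometry with $A=e^{-aH_0/2}$ gives $q_s(H_0,K)=q_s(0,Z)$. Since $K(0,X)=X$, Theorem 1 shows that $p_s(0,\cdot)$ is the density of $\sqrt s\,V$. This proves Eq. (11) for GUE perturbations.

We now show that $Z$ and $X$ always have the same spectrum. The function $H(t)$ has period $ia$. In the strip $0\le{\rm Im}\,t\le a$ its only pole is at $i\pi T$, with residue $TX$. The counterclockwise monodromy of Eq. (1) around this pole therefore has the eigenvalues of $e^{aX}$.

Compute this monodromy on the rectangle with corners $-R,\ R,\ R+ia,\ -R+ia$. With the unitary matrix $U=\Psi(R)\Psi(-R)^*$, it equals
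$$e^{-aH_0}U^*e^{aH_1}U+o(1)\qquad(R\to\infty).$$
This is unitarily conjugate to $e^{-aH_0}e^{aK}+o(1)$, which proves the claim.

The ratio of $w$ to the GUE density thus takes the same value at $X$ and at $Z$. Reweighting the Gaussian case by this ratio gives Eq. (11). ∎

Several ingredients of Eq. (11) have a history. The Doob transform is the infinite Brownian loop of Anker, Bougerol and Jeulin [12]. The factors $\Theta$ occur in Klyachko's comparison of the spectra of random sums and products [13]. Hitchin proved that the monodromy map is symplectic [14].

The closest algebraic result is that of Alekseev, Enriquez and Torossian [15]. In the variable $f$, the matrix $S$ is a value of Drinfeld's Knizhnik–Zamolodchikov associator. They computed the formal Jacobian of the automorphism that an associator defines, using an identity of which Eq. (6) is a probabilistic counterpart. The proofs above do not use these results.

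We turn to the thermodynamic limit. Let $H_0$ be $\sqrt N/\pi$ times a GUE matrix independent of $V$. Its semicircle density is $\rho(E)=[1-(\pi E/2N)^2]_+^{1/2}$, so the central level spacing is one. Define $\mu_k$ by $\int_{-\infty}^{\mu_k}\rho=k$, and put
$$\ell^2=\frac{x^2}T,\qquad D_k=\frac\pi6\,\rho(\mu_k)^3 .$$
The Kubo formula predicts that the level number acquires a variance $2\pi\rho^3\int(x\dot f)^2dt=2D_k\ell^2$.

**Theorem 3.** *Fill the lowest $k$ levels of $H_0$, and let $\eta_m$ be the occupations measured after the ramp (1) with $X=xV$. For every smooth compactly supported $G$,*
$$\lim_{\ell\to\infty}\ \sup_{T\ge1}\ \limsup_{N\to\infty}\ \frac1N\sum_{k=1}^N\mathbb E\left|\frac1\ell\sum_mG\Big(\frac{m-k}\ell\Big)\eta_m-\frac12\int G(y)\,{\rm erfc}\Big(\frac y{\sqrt{4D_k}}\Big)dy\right|=0 .$$

The expectation is over $H_0$, $V$ and the measurement. It stands outside the absolute value, so the profile is self-averaging. The speed $x/T=\ell/\sqrt T$ may tend to zero, stay fixed, or diverge.

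*Proof.* We work with the process (5). Its levels at time $s$ form a GUE spectrum with entry variance $\sigma_s^2=N/\pi^2+s$. We take $N$ so large that $\sigma_s^2\le N$ for $s\le x^2$. Write ${\rm Av}_m=N^{-1}\sum_m\mathbb E$. Constants $C$ do not depend on $N$, $T\ge1$ or $\ell\ge1$.

*A harmonic level number.* Let
$$h(y)=\frac12\coth\pi Ty-\frac1{ay},\qquad M_m=\sum_jh(\lambda_m-\lambda_j)=\frac1a\,\partial_m\log\Theta .$$
The function $h$ is odd, increases from $-\frac12$ to $\frac12$, and satisfies $h'(y)\le Ca/(1+a^2y^2)$. In particular $M_m$ increases with $m$.

Equation (12) reads $\mathcal L_0\log\Theta+\frac12|\nabla\log\Theta|^2=\kappa$. Differentiate it in $\lambda_m$. The Hessian of $\log|\Delta\Theta|$ has off-diagonal entries $c_{mj}$ and zero row sums, so
$$\mathcal L_0M_m+\sum_jc_{mj}(M_j-M_m)=0 . \tag{13}$$

Put $r(y)=\frac12{\rm sgn}\,y-h(y)$. Then $M_m=m-\frac{N+1}2+R_m$, with $R_m=\sum_jr(\lambda_j-\lambda_m)$. Define
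$$\Phi_n=\sum_{m\le n}R_m=\sum_{m\le n<j}r(\lambda_j-\lambda_m),\qquad J_n=\sum_{m\le n<j}c_{mj}(M_j-M_m)\ge0 .$$
Summing Eq. (13) over $m\le n$ gives $\mathcal L_0\Phi_n=-J_n$.

*Equal-time bounds.* Let $h'_{mj}=h'(\lambda_m-\lambda_j)$ and $d_m=\sum_{j\ne m}h'_{mj}|j-m|^{1/2}$. We claim that for each fixed $p\ge0$,
$${\rm Av}_mR_m^2\le C,\qquad {\rm Av}_m\sum_jc_{mj}|j-m|^p(1+R_m^2)\le\frac CT,\qquad {\rm Av}_m\,d_m^2\le\frac CT . \tag{14}$$

The levels form a determinantal process whose kernel projects on the first $N$ Hermite functions. In our units the ladder relations give $\|\varphi'\|_2+\|\varphi''\|_2\le C\|\varphi\|_2$ on their span. So the vector of these functions, and its derivative, have length at most $C$ at every point. Hadamard's inequality then bounds the correlation functions:
$$\varrho_1\le C,\qquad \varrho_q(y_1,\dots,y_q)\le C\varrho_1(y_1)\min\big(1,(y_1-y_2)^2\big)\quad(q=2,3). \tag{15}$$

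Condition the process to contain $q\le3$ given points. The other points are determinantal, with a kernel that is a subprojection of rank $N-q$ [16]. Their density $\tilde\varrho$ satisfies $\tilde\varrho\le\varrho_1$ and $\int(\varrho_1-\tilde\varrho)=q$. The inequality $\det(1+A)\le e^{{\rm Tr}A}$, valid for $A\ge-1$, gives
$$\tilde{\mathbb E}\exp\sum_j\varphi(\lambda_j)\le\exp\int(e^\varphi-1)\tilde\varrho . \tag{16}$$
Apply this with $\varphi$ the indicator of an interval divided by one plus its length. It shows that $|j-m|/(1+|\lambda_j-\lambda_m|)$ has bounded conditional moments when $\lambda_m$ and $\lambda_j$ are among the given points.

Next take $\varphi=\pm r(\cdot-y)$. The function $r$ is odd, has total variation 2, and obeys $|r(y')|\le\min(\frac12,1/|y'|)$. By the theorem of Götze and Tikhomirov [17], the mean GUE counting function differs from its semicircle value by at most $C$. Replacing $\varrho_1$ by the semicircle density therefore changes $\int\varphi\varrho_1$ by at most $C$.

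The semicircle integral is bounded as well, because $r$ is odd and that density has mass $N$ and varies by at most $C(|y'|/N)^{1/2}$ over a distance $|y'|$. Since $e^\varphi-1\le\varphi+\varphi^2$, Eq. (16) shows that $R_m$ has bounded conditional moments.

The first bound in Eq. (14) follows. The second follows from Eq. (15) and $\int g(y)^2(1+|y|)^pdy\le C/T$. For the third, expand the square. The diagonal terms are controlled by
$$\int h'^2\,(1+|y|)\min(1,y^2)\,dy\le C/T,$$
and the cross terms by
$$\int h'\,(1+|y|)^{1/2}\min(1,y^2)\,dy\le C/T,\qquad\int h'\,(1+|y|)^{1/2}dy\le C .$$

*The time average of $J_n$.* We use the forward and backward martingale decomposition of Lyons and Zheng [18]. The levels are those of a matrix Brownian motion started from zero at time $-N/\pi^2$. Run backwards, it is a Brownian bridge, whose levels have generator $\mathcal L_0-\sigma_s^{-2}\lambda\cdot\nabla$. Adding Itô's formulas for $\Phi_n$ in the two directions over a time interval $B$ gives
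$$\int_BJ_n\,ds=-\int_B\frac{\lambda\cdot\nabla\Phi_n}{2\sigma_s^2}\,ds+\frac12(\mathcal M+\mathcal M'). \tag{17}$$
Each martingale increment has variance $\int_B\mathbb E|\nabla\Phi_n|^2ds$.

The derivative $|\partial_i\Phi_n|$ is the sum of $h'_{ij}$ over those $j$ that the cut between $n$ and $n+1$ separates from $i$. Two indices $j,j'$ are both separated from $i$ by at most $|j-i|^{1/2}|j'-i|^{1/2}$ cuts. Hence ${\rm Av}_n|\nabla\Phi_n|^2\le{\rm Av}_i\,d_i^2\le C/T$.

For the other term in Eq. (17),
$$-\lambda\cdot\nabla\Phi_n=\frac1a\sum_{m\le n<j}\frac{1-g(\lambda_j-\lambda_m)^2}{\lambda_j-\lambda_m}.$$
By Eqs. (15) and (16), pairs closer than $\varepsilon N$ contribute at most $C\varepsilon N$ after applying ${\rm Av}_n$. For the remaining pairs $g\to0$, and the semicircle law applies. Let $N\to\infty$ and then $\varepsilon\to0$. Up to an error $o(N)$ in mean, the sum is
$$\iint_{E<\mu_n<E'}\frac{\rho(E)\rho(E')}{E'-E}\,dE\,dE'=\frac{2N}3\rho(\mu_n)^3 .$$
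Here we used ${\rm p.v.}\!\int\rho(E')\,dE'/(E'-E)=2N\rho\rho'(E)$ inside the band. Division by $2a\sigma_s^2$ gives $D_n/T$ in the limit. Therefore
$$\limsup_{N\to\infty}{\rm Av}_n\Big|\int_B\Big(J_n-\frac{D_n}T\Big)ds\Big|\le C\sqrt{|B|/T}. \tag{18}$$

*The heat equation.* Let $\phi_m(s)=\mathbb E[\eta_m(s)\,|\,\lambda(\cdot)]\in[0,1]$. It solves $\dot\phi_m=\sum_jc_{mj}(\phi_j-\phi_m)$ with $\phi_m(0)=1_{m\le k}$.

Let $G(y,v)$ be smooth on $\mathbb R\times[0,1]$ and vanish for $|y|\ge L$. It may depend on $k$, provided its derivatives are uniformly bounded. Constants may now depend on these bounds and on $L$. A subscript $m$ means evaluation at $((m-k)/\ell,\,s/x^2)$, and primes on $G$ denote $\partial_y$. We prove
$$\limsup_{N\to\infty}{\rm Av}_k\left|\Big[\frac1\ell\sum_m\phi_mG_m\Big]_0^{x^2}-\int_0^{x^2}\frac{ds}{x^2}\,\frac1\ell\sum_m\phi_m(\partial_vG+D_kG'')_m\right|\le C\ell^{-1/3}. \tag{19}$$

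Let $\sum'$ run over pairs $m\ne j$ whose index interval meets the window $|n-k|\le L\ell$. A given pair occurs for at most $C\ell|j-m|$ values of $k$. So Eq. (14) gives
$${\rm Av}_k\int_0^{x^2}{\sum}'c_{mj}|j-m|^p(1+R_j^2)\,ds\le C\ell^3 . \tag{20}$$

Put $\xi_m=\phi_mG''_m$ and $\mathcal E=\sum_{m\ne j}c_{mj}(\xi_m-\xi_j)^2$. Direct differentiation gives
$$\frac d{ds}\sum_m\xi_m^2=-\mathcal E+\sum_{m\ne j}c_{mj}\phi_m\phi_j(G_m''-G_j'')^2+\sum_m\phi_m^2\,\partial_s(G_m'')^2 .$$
With Eq. (20), this implies
$${\rm Av}_k\int_0^{x^2}\mathcal E\,ds\le C\ell . \tag{21}$$

As is usual in homogenization (see, e.g., Ref. [19]), we correct the test function. Consider
$$\frac1\ell\sum_m\phi_m\big(G_m+\ell^{-1}G_m'R_m\big).$$
By Eq. (14), the correction contributes $O(1/\ell)$ in mean, both at the endpoints and through the time dependence of $G'$.

With $\alpha_m=\phi_mG_m'$, the quadratic variation grows at the rate
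$$\ell^{-4}\sum_i\Big(\sum_{j\neq i}h'_{ij}(\alpha_i-\alpha_j)\Big)^2\le2\ell^{-4}\sum_id_i\sum_{j\ne i}h'_{ij}(\alpha_i^2+\alpha_j^2).$$
Since $\sum_k\alpha_i^2\le C\ell$ for each $i$, Eq. (14) shows that the martingale part has mean square at most $C/\ell$.

By Eq. (13), the drift coming from the motion of $\phi$ and $\lambda$ is
$$\frac1\ell\sum_{m\ne j}c_{mj}\phi_m\Big[G_j-G_m-\frac{j-m}\ell G_m'+\frac{G_j'-G_m'}\ell R_j\Big].$$
By Taylor's formula and Eq. (20), we may replace it, with integrated mean error $O(1/\ell)$, by
$$\ell^{-3}\sum_{m\ne j}c_{mj}\,q_{mj}\,\xi_m,\qquad q_{mj}=\tfrac12(j-m)^2+(j-m)R_j .$$

Let $\bar\xi_{mj}$ be the average of $\xi_n$ over $\min(m,j)\le n<\max(m,j)$. Because $q_{mj}+q_{jm}=(j-m)(M_j-M_m)$,
$$\sum_{m\ne j}c_{mj}\,q_{mj}\,\bar\xi_{mj}=\sum_n\xi_nJ_n .$$
For $n$ in this range with $n\neq m$, we have $c_{mj}\le c_{mn}$. Jensen's inequality then gives
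$$\sum_{m\ne j}c_{mj}\frac{(\xi_m-\bar\xi_{mj})^2}{|j-m|}\le C\mathcal E .$$
By the Cauchy–Schwarz inequality and Eqs. (20) and (21), replacing $\xi_m$ by $\bar\xi_{mj}$ costs $C\ell^{-3}(\ell^3\cdot\ell)^{1/2}=C/\ell$. The drift has now become $\ell^{-3}\sum_n\xi_nJ_n$.

It remains to replace $J_n$ by $D_n/T$. For $n$ in the window,
$$|\dot\xi_n|\le\frac C{x^2}+\sum_jc_{nj}\Big(|\xi_j-\xi_n|+C\frac{|j-n|}\ell\Big),$$
and outside it $\xi_n=0$. Equations (20) and (21) give ${\rm Av}_k\sum_n\int|\dot\xi_n|\,ds\le C\ell^2$.

Divide $[0,x^2]$ into $\lceil\ell^{4/3}\rceil$ equal intervals $B$, so that $|B|/T\le\ell^{2/3}$. Since $J_n\ge0$ and $\xi_n$ is bounded,
$$\Big|\int_B\xi_n\Big(J_n-\frac{D_n}T\Big)ds\Big|\le C\Big|\int_B\Big(J_n-\frac{D_n}T\Big)ds\Big|+C\ell^{2/3}\int_B|\dot\xi_n|\,ds .$$
Sum over $n$ and $B$ and use Eq. (18). The total cost is at most
$$C\ell^{-3}\big(\ell\cdot\ell^{4/3}\cdot\ell^{1/3}+\ell^{2/3}\cdot\ell^2\big)\le C\ell^{-1/3}.$$
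Finally, $D_n-D_k\to0$ uniformly in the window as $N\to\infty$. Since $x^2=\ell^2T$, this proves Eq. (19).

*Conclusion.* Solve $\partial_vG+D_kG''=0$ backwards from the given test function at $v=1$, and cut the solution off smoothly at $|y|=L$. Because $0\le\phi\le1$, the integral in Eq. (19) is then arbitrarily small for large $L$. Apart from the vanishing fraction of $k$ within $L\ell$ of the ends of the spectrum, the term at $s=0$ is a Riemann sum for $\int_{-\infty}^0G(y,0)\,dy$. As $L\to\infty$ this tends to the erfc integral. This proves the theorem with $\phi_m$ in place of $\eta_m$.

Given the path $\lambda(\cdot)$, the covariances of $\eta_m$ and $\eta_j$, $m\neq j$, solve the two-particle exclusion equation with zero initial data and source $-c_{mj}(\phi_m-\phi_j)^2$. They are therefore nonpositive. Splitting $G$ into its positive and negative parts shows that $\ell^{-1}\sum_mG_m(\eta_m-\phi_m)$ has mean square at most $C/\ell$. ∎

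We have shown that a quenched GUE perturbation, switched on by a tanh ramp, produces exactly the final state statistics of a golden-rule master equation running on Dyson's Brownian motion. No dephasing, weak coupling or large $N$ is assumed. The restrictions enter at definite places. The shape of the ramp is used in Eq. (7), and the linear ramp of Ref. [5] is not treated here. The unitary class is used in Eq. (8), which does not preserve real symmetric matrices. Wilkinson's non-Ohmic law for the orthogonal class [4] indicates that the conclusion itself changes there. The average over fillings in Theorem 3 comes from the index-averaged bounds (14), and we have not proved that theorem for each individual filling.

**References**

[1] B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **70**, 4063 (1993); B. D. Simons, P. A. Lee and B. L. Altshuler, ibid. **70**, 4122 (1993).

[2] O. Narayan and B. S. Shastry, Phys. Rev. Lett. **71**, 2106 (1993).

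[3] F. J. Dyson, J. Math. Phys. **3**, 1191 (1962).

[4] M. Wilkinson, J. Phys. A **21**, 4021 (1988).

[5] M. A. Skvortsov, cond-mat/0211200; D. A. Ivanov and M. A. Skvortsov, cond-mat/0511030.

[6] A. Grabarits, M. Kormos, I. Lovas and G. Zaránd, arXiv:2107.10245.

[7] Yu. N. Demkov and M. Kunike, Vestn. Leningr. Univ. Fiz. Khim. **16**, 39 (1969).

[8] N. A. Sinitsyn, E. A. Yuzbashyan, V. Y. Chernyak, A. Patra and C. Sun, Phys. Rev. Lett. **120**, 190402 (2018). That work also uses a zero-curvature condition to separate transitions in time.

[9] M. Wilkinson and P. N. Walker, J. Phys. A **28**, 6143 (1995); P. Bourgade and H.-T. Yau, Commun. Math. Phys. **350**, 231 (2017); L. Benigni, Probab. Theory Relat. Fields **179**, 733 (2021).

[10] L. Schlesinger, J. Reine Angew. Math. **141**, 96 (1912).

[11] B. Sutherland and B. S. Shastry, Phys. Rev. Lett. **71**, 5 (1993).

[12] J.-P. Anker, P. Bougerol and T. Jeulin, Rev. Mat. Iberoam. **18**, 41 (2002).

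[13] A. A. Klyachko, Linear Algebra Appl. **319**, 37 (2000).

[14] N. Hitchin, "Frobenius manifolds," in *Gauge Theory and Symplectic Geometry* (Kluwer, 1997).

[15] A. Alekseev, B. Enriquez and C. Torossian, arXiv:0903.4067.

[16] T. Shirai and Y. Takahashi, J. Funct. Anal. **205**, 414 (2003).

[17] F. Götze and A. Tikhomirov, Cent. Eur. J. Math. **3**, 666 (2005).

[18] T. J. Lyons and W. Zheng, Astérisque **157–158**, 249 (1988).

[19] P. Gonçalves and M. Jara, J. Stat. Phys. **131**, 691 (2008).
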